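\documentclass[11pt]{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Cost}{\mathrm{Cost}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Single-ensemble multilevel Kalman inversion can lose\\ its entire speed-up over long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single-ensemble multilevel Monte Carlo lowers the cost of ensemble Kalman inversion when the number of time steps is fixed. We show that this gain can vanish when the horizon $T$ grows like $\epsilon^{-\nu}$, where $\epsilon$ is the tolerance. We consider linear Gaussian problems, hierarchies of sufficiently accurate models with a common kernel, and deterministic time steps no larger than one plus the elapsed time. If the kernel is nontrivial and the leading model error is nondegenerate (in particular, not orthogonal to the least-squares residual), then the multilevel sampling error is amplified by $T^{1/2+o(1)}$ with probability tending to one, with or without eigenvalue clipping. Over all time-independent choices of levels and ensemble sizes with polynomially small sampling error, the optimal cost per step is then $\epsilon^{-\chi+o(1)}$. The exponent $\chi$ moves linearly from the multilevel value to the single-level value as $\nu$ goes from $0$ to $2$. Giving each subensemble its own Kalman gain restores the multilevel exponent for every $\nu$.
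\end{abstract}

\section{Introduction} \label{sec:intro}
Bouillon, Ingelaere, and Samaey \cite{BIS} accelerate ensemble Kalman methods by letting particles with forward models of different accuracy interact in one ensemble. For a fixed number of time steps, they prove a better cost-to-error rate than that of single-level simulation. When ensemble Kalman inversion (EKI) is used as an optimizer, however, the horizon must grow as the tolerance decreases. How the multilevel error depends on the horizon is left open in \cite{BIS}.

We determine this dependence for a class of linear problems, with matching upper and lower bounds. Within this class the entire multilevel gain can be lost, and the cause is the Kalman gain that all levels share.

\subsection{Ensemble Kalman inversion} \label{sec:intro:eki}
Let $\mathcal G\colon\R^{d_u}\to\R^{d_g}$ be a forward model and $y\in\R^{d_g}$ an observation. With unit noise covariance, EKI \cite{ILS,SS17} seeks to minimize $|y-\mathcal G(u)|^2$ by evolving an ensemble $\bm u_n=\{u_n^j\}_{j=1}^J$ according to
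\begin{equation} \label{eq:eki}
\begin{aligned}
u_{n+1}^j&=u_n^j+K_n\bigl(y-\mathcal G(u_n^j)+\tau_n^{-1/2}\xi_n^j\bigr),\\
K_n&=\tau_nC(\bm u_n,\mathcal G(\bm u_n))\bigl(I+\tau_nC(\mathcal G(\bm u_n))\bigr)^{-1}.
\end{aligned}
\end{equation}
Here $C$ is the sample (cross-)covariance and the $\xi_n^j$ are independent standard normal vectors. We write $t_n=\tau_0+\dots+\tau_{n-1}$ and call $T=t_N$ the \emph{horizon}.

For a linear model and a Gaussian initial law, the mean-field mean approaches a least-squares solution at rate $T^{-1}$, and the spread in the observed directions decays like $T^{-1/2}$. Natural horizons for a tolerance $\epsilon$ are therefore $T=\epsilon^{-1}$, when the mean has converged, and $T=\epsilon^{-2}$, when the ensemble has collapsed in those directions. We study $T\eqsim\epsilon^{-\nu}$ for every $\nu>0$.

\subsection{Multilevel Monte Carlo} \label{sec:intro:mlmc}
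Suppose that only approximations $\mathcal G_\ell$ are available, with error of order $2^{-\beta\ell/2}$ and cost of order $2^{\gamma\ell}$. Multilevel Monte Carlo (MLMC) \cite{Giles} corrects a cheap coarse estimate by a telescoping sum of fine-minus-coarse differences. The \emph{single-ensemble} algorithm does this for the covariances in \eqref{eq:eki} and moves all particles with the resulting gain. For fixed $N$, by \cite[Theorems 1 and 2]{BIS}, this algorithm and the single-level one reach error $\epsilon$ at costs $\epsilon^{-\chi_{\ML}+o(1)}$ and $\epsilon^{-\chi_{\mathrm{SL}}}$, respectively, where
\begin{equation*}
\chi_{\ML}=2\max(1,\gamma/\beta)\qquad\text{and}\qquad\chi_{\mathrm{SL}}=2+2\gamma/\beta.
\end{equation*}
The following example shows what can happen when the horizon grows.

\begin{example}[One unobserved parameter] \label{ex:main}
Let $u=(x,z)\in\R^2$ have initial law $\mathcal N(0,I)$, and let
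\begin{equation*}
\mathcal G(x,z)=(x,0),\qquad\mathcal G_\ell(x,z)=(x,h_02^{-\ell}x),\qquad y=(0,1).
\end{equation*}
Here $h_0>0$ is a sufficiently small constant and $\mathcal G_\ell$ costs $2^\ell$, so that $\chi_{\ML}=2$ and $\chi_{\mathrm{SL}}=3$. Take $\tau_n=1$ or $\tau_n=2^n$. With the ensemble sizes of \cite{BIS}, the error of the multilevel mean is $\epsilon^{1+o(1)}\sqrt T$ in probability. After optimizing over all admissible levels and ensemble sizes (see section~\ref{sec:res:ass}), the cost exponent is $5/2$ at $T\eqsim\epsilon^{-1}$ and $3$ at $T\eqsim\epsilon^{-2}$.
\end{example}

The reason is an algebraic identity that the multilevel estimator does not preserve. Let $\mathcal G_\ell(u)=A_\ell u$ and let $r_L$ be the least-squares residual of the finest model, so that $A_L^\top r_L=0$. A single-level cross-covariance equals $C(\bm u_n)A_L^\top$ and annihilates $r_L$, however large the sampling error is. A multilevel cross-covariance also contains, for each $k<L$, the difference of two sample covariances multiplied by $A_k^\top$. These terms do not annihilate $r_L$. They push the ensemble along $\ker A_L$, where there is no restoring force, at a speed proportional to the sampling error and to the spread $t^{-1/2}$. The push stays correlated over times comparable to $t$, which produces the factor $\sqrt T$.

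\subsection{Related work and objectives} \label{sec:intro:rel}
The single-ensemble method was introduced for filtering by Hoel, Law, and Tempone \cite{HLT}, extended to spatio-temporal models in \cite{CHLNT}, and carried over to EKI in \cite{BIS}. All three works bound the error by $\epsilon\log(\epsilon^{-1})^N$, up to a constant that depends on $N$. Experiments in \cite{HLT} suggest time-uniform accuracy, and the inversion experiments of \cite[section 7.2]{BIS} are interpreted under the working hypothesis of an $N$-independent bound. Recently, Bouillon and Samaey \cite{BS} obtained bounds without the factor $\log(\epsilon^{-1})^N$ for a related scheme for McKean--Vlasov equations. Their result concerns globally Lipschitz coefficients on a fixed time interval, and each of their particles interacts only with its own and coarser levels. We are not aware of published lower bounds for single-ensemble multilevel EKI.

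In \emph{multiple-ensemble} methods \cite{HST}, ensembles on different levels evolve separately. The filtering experiments of \cite{HST} favor the single-ensemble method by a constant factor, and \cite[section 8]{BIS} asks for a comparison for other ensemble Kalman methods. A third approach \cite{WWZ} raises the level of one ensemble during the iteration. It is not considered here.

The long-time behavior of single-level linear EKI is studied in, e.g., \cite{QB,SS17,SS18}. In particular, Qian and Beattie \cite{QB} describe its invariant subspaces, including the part of the data misfit on which the iteration does not act. Our lower bound measures the effect of losing this invariance.

The proofs use some established tools: auxiliary particles driven by the mean-field gain \cite{BIS,HLT}, the Joseph form of the Kalman covariance update \cite{BJ}, and the view of a sample covariance as a Riccati evolution perturbed by a martingale \cite{DT}.

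Within the linear setting of section~\ref{sec:res:ass}, our objectives are (i) to find the size of the single-ensemble error as a function of the horizon, (ii) to find the best cost that a choice of levels and ensemble sizes can achieve, and (iii) to show that a multiple-ensemble method has a strictly smaller cost exponent on the same problems.

\subsection{Overview of the paper}
Section~\ref{sec:not} collects notation and three standard facts, and section~\ref{sec:alg} defines the algorithms. The assumptions and results are stated in section~\ref{sec:res} and proved in sections~\ref{sec:p1}--\ref{sec:p3}. Section~\ref{sec:concl} discusses their scope.

\section{Notation and prerequisites} \label{sec:not}
We use $|\cdot|$ for the Euclidean and spectral norms and set $\|X\|_p=\mathbb E[|X|^p]^{1/p}$. Sample covariances of $J$ particles are normalized by $J-1$. For a symmetric matrix $M$, we set $\lambda_-(M)=\max(0,-\lambda_{\min}(M))$, and $M\succeq M'$ means that $M-M'$ is positive semi-definite. The pseudoinverse of $A$ is $A^+$. Constants hidden in $\lesssim$, $\gtrsim$, and $\eqsim$ do not depend on $\epsilon$, time indices, levels, or ensemble sizes. Throughout, $\epsilon$ is sufficiently small.

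We borrow the notation of stochastic domination from \cite{EKY}. For a random $X$ and a deterministic $Y\ge0$, both depending on $\epsilon$, we write $X\prec Y$ if
\begin{equation*}
\Prob(|X|>\epsilon^{-\delta}Y)\le\epsilon^p\qquad\text{for all $\delta,p>0$ and $\epsilon\le\epsilon_0(\delta,p)$}.
\end{equation*}
If $X$ and $Y$ carry time or level indices, the exceptional event is understood to be the union over all their values. The relation $\prec$ is preserved by sums and products, and it absorbs powers of $\log(\epsilon^{-1})$.

\begin{property}[Burkholder's inequality] \label{pr:burk}
For martingale differences $b_i$ in a fixed Euclidean space and $p\ge2$, we have $\|\max_n|\sum_{i\le n}b_i|\|_p\le c_p(\sum_i\|b_i\|_p^2)^{1/2}$. (Combine \cite{Burk} with Minkowski's inequality.)
\end{property}

\begin{property}[Summation by parts] \label{pr:parts}
Let $a_{n+1}=\Phi_na_n+b_n$, with linear maps such that $\sum_n|\Phi_n-I|\le\Lambda_1$ and $|\Phi_{n-1}\cdots\Phi_i|\le\Lambda_2$ for all $i\le n$. Set $c_n=a_0+\sum_{i<n}b_i$. Then $\max_n|a_n|\le(1+\Lambda_1\Lambda_2)\max_n|c_n|$, because $a_{n+1}-c_{n+1}=\Phi_n(a_n-c_n)+(\Phi_n-I)c_n$.
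\end{property}

\begin{property}[Gaussian small balls] \label{pr:ball}
Let $\lambda>0$. A scalar Gaussian $g$ with standard deviation $\varsigma>0$ and any mean satisfies $\Prob(|g|\le\lambda\varsigma)\le\lambda$. For every $d\ge1$, a standard normal $g\in\R^d$ satisfies $\Prob(|g|\le\lambda\sqrt d)\le2\lambda$, by the Chernoff bound $(\sqrt e\lambda)^d$.
\end{property}

\section{Presentation of the algorithms} \label{sec:alg}
From now on, $\mathcal G(u)=Au$ and $\mathcal G_\ell(u)=A_\ell u$, and the initial law is $\mathcal N(m_0,I)$. Other positive definite initial and noise covariances reduce to this case by a linear change of variables.

\subsection{Mean-field model}
With exact covariances in place of sample covariances, \eqref{eq:eki} performs Kalman updates. The law at step $n$ is therefore Gaussian, with covariance $(I+t_nA^\top A)^{-1}$ and mean
\begin{equation} \label{eq:mf}
\bar m_n=(I+t_nA^\top A)^{-1}(m_0+t_nA^\top y).
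\end{equation}
Our quantity of interest is $\bar m_N$. We write $\bar m_n^\ell$ for \eqref{eq:mf} with $A_\ell$ in place of $A$. The least-squares residuals are $r=y-AA^+y$ and $r_\ell=y-A_\ell A_\ell^+y$.

\subsection{Single-ensemble simulation algorithm} \label{sec:alg:se}
An \emph{allocation} consists of levels $0\le\ell_0\le L$ and ensemble sizes $J_\ell\ge2$ for $\ell_0\le\ell\le L$. It is deterministic and constant in time, and it may depend on $\epsilon$. The choice $\ell_0=0$ gives the multilevel algorithm of \cite{BIS}, and $\ell_0=L$ gives the single-level algorithm.

Level $\ell$ carries subensembles $\bm u_n^{\ell,k}$ of $J_\ell$ particles that use the model $A_k$. There is a fine one with $k=\ell$ and, if $\ell>\ell_0$, a coarse one with $k=\ell-1$. The two share their initial values and noises, which are otherwise independent. They evolve as
\begin{equation} \label{eq:ml}
u_{n+1}^{\ell,k,j}=u_n^{\ell,k,j}+K_n\bigl(y-A_ku_n^{\ell,k,j}+\tau_n^{-1/2}\xi_n^{\ell,j}\bigr).
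\end{equation}
For quantities $X^{\ell,k}$ attached to the subensembles, we define
\begin{equation*}
\ML[X^{\ell,k}]\coloneqq X^{\ell_0,\ell_0}+\sum\nolimits_{\ell=\ell_0+1}^L\bigl(X^{\ell,\ell}-X^{\ell,\ell-1}\bigr).
\end{equation*}
If $X^{\ell,k}=X^k$ depends only on the model, this sum telescopes to $X^L$.

The estimator $\hat m_n$ is the multilevel sum of the sample means. Let $\theta_n$ be the multilevel sum of the sample covariances of $(u,A_ku)$, with cross-covariance block $\theta_n^{ug}$ and output block $\theta_n^{gg}$. The shared gain is
\begin{equation} \label{eq:gain}
K_n=\tau_n\tilde\theta_n^{ug}\bigl(I+\tau_n\tilde\theta_n^{gg}\bigr)^{-1},
\end{equation}
or zero if the inverse does not exist. Since $\theta_n$ may be indefinite, we allow $\tilde\theta_n^{ug}$ and $\tilde\theta_n^{gg}$ to be any measurable functions of $\theta_n$ such that
\begin{equation} \label{eq:repair}
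|\tilde\theta_n^{ug}-\theta_n^{ug}|+|\tilde\theta_n^{gg}-\theta_n^{gg}|\lesssim\lambda_-(\theta_n).
\end{equation}

\begin{remark}[Eigenvalue clipping]
Setting the negative eigenvalues of $\theta_n$ to zero changes it by $\lambda_-(\theta_n)$ in norm, and $\lambda_-(\theta_n^{gg})\le\lambda_-(\theta_n)$. Hence \eqref{eq:repair} covers clipping $\theta_n$ inside the inverse, as in \cite[appendix A]{BIS}. It also covers clipping it in both factors, clipping only $\theta_n^{gg}$, and not clipping at all.
\end{remark}

\subsection{Multiple-ensemble simulation algorithm} \label{sec:alg:me}
For comparison, we consider a simple method in the spirit of \cite{HST}. It uses the same subensembles, initial values, and noises as \eqref{eq:ml}, but each subensemble computes its own gain by \eqref{eq:eki}. We denote the multilevel sum of the resulting sample means by $\hat m_n^{\mathrm{ME}}$.

For both algorithms, the cost per step is
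\begin{equation*}
\Cost\coloneqq\sum\nolimits_{\ell=\ell_0}^LJ_\ell2^{\gamma\ell}.
\end{equation*}
The total cost is $N$ times larger. With $\tau_n=2^n$, this additional factor is logarithmic in $T$.

\section{Theoretical properties and lower bounds} \label{sec:res}

\subsection{Assumptions} \label{sec:res:ass}
The first two assumptions are used in all results. The third is needed only for lower bounds.

\begin{assumption}[Hierarchy] \label{ass:h}
We have $A\ne0$. There are $h_0,\beta,\gamma>0$ such that, for all $\ell\ge0$,
\begin{equation*}
\ker A_\ell=\ker A,\qquad|A_\ell-A|\le h_\ell\coloneqq h_02^{-\beta\ell/2},\qquad\Cost(\mathcal G_\ell)\eqsim2^{\gamma\ell}.
\end{equation*}
\end{assumption}

\begin{assumption}[Time steps] \label{ass:t}
The steps are deterministic, may depend on $\epsilon$, and satisfy $0<\tau_n\le1+t_n$. The horizon satisfies $T\eqsim\epsilon^{-\nu}$ for a fixed $\nu>0$.
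\end{assumption}

\begin{assumption}[Nondegeneracy] \label{ass:n}
We have $\ker A\ne\{0\}$, and $(A_\ell-A)/h_\ell$ converges to a matrix $E$ with
\begin{equation*}
E^\top r\ne0\qquad\text{and}\qquad E^\top r\ne A^\top EA^+y.
\end{equation*}
\end{assumption}

The first inequality says that the leading model error is not orthogonal to the residual. The second says that $A_\ell^+y-A^+y$ has exact order $h_\ell$. If the range of $E$ is not contained in that of $A$, each inequality fails only on a proper subspace of data $y$. Both then hold almost surely for data with Gaussian noise.

\paragraph{Convention on the coarsest level.} \emph{All results assume that finitely many coarse levels have been discarded and the others renumbered.} This makes $h_0$ small and, under assumption~\ref{ass:n}, also $\sup_\ell|(A_\ell-A)/h_\ell-E|$. The number of discarded levels depends on the problem and the hierarchy, but not on $\epsilon$ or the allocation.

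\paragraph{Admissible allocations.} We measure the sampling error of an allocation by
\begin{equation} \label{eq:rho}
\rho\coloneqq\begin{cases}\sum_{\ell=\ell_0}^Lh_\ell J_\ell^{-1/2}&\text{if $L>\ell_0$},\\0&\text{if $L=\ell_0$},\end{cases}\qquad\text{and}\qquad\sigma\coloneqq J_{\ell_0}^{-1/2}+\rho.
\end{equation}
An allocation is \emph{admissible} if, for some fixed $\alpha>0$, it has $\sigma\le\epsilon^\alpha$ and $\Cost\le\epsilon^{-1/\alpha}$. In particular, $L\lesssim\log(\epsilon^{-1})$. The usual MLMC requirement, $\sigma\le\epsilon^{1-o(1)}$, is much stronger; see also remark~\ref{rem:adm}.

Finally, we choose orthonormal coordinates $u=(x,z)$ in which $z$ parametrizes $\ker A$. Then $Au=Bx$ and $A_\ell u=B_\ell x$, with injective $B$ and $B_\ell$. We write $[\cdot]_x$ and $[\cdot]_z$ for the corresponding rows of a vector or matrix. If $A$ is injective, there are no $z$-rows.

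\subsection{Error and cost rates}
Our first theorem gives the size of the single-ensemble error for every admissible allocation.

\begin{theorem} \label{thm:err}
Let assumptions~\ref{ass:h} and~\ref{ass:t} hold, and run the algorithm of section~\ref{sec:alg:se} with an admissible allocation.
\begin{enumerate}[label=(\roman*)]
\item We have $[\hat m_N-\bar m_N]_x\prec h_L+\sigma$ and $[\hat m_N-\bar m_N]_z\prec\sigma+|r_L|\rho\sqrt T$.
\item Let assumption~\ref{ass:n} hold as well, and set
\begin{equation*}
\mathcal E\coloneqq h_L+J_{\ell_0}^{-1/2}+\rho\sqrt T.
\end{equation*}
Then, for every $\delta>0$,
\begin{equation*}
\Prob\bigl(\epsilon^\delta\mathcal E\le|\hat m_N-\bar m_N|\le\epsilon^{-\delta}\mathcal E\bigr)\to1\qquad\text{as $\epsilon\to0$}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
See section~\ref{sec:p1}.
\end{proof}

The single-level algorithm has $\rho=0$, so it does not suffer from the factor $\sqrt T$. For the multilevel allocation of \cite{BIS}, we obtain the following.

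\begin{corollary} \label{cor:bis}
Let assumptions~\ref{ass:h} and~\ref{ass:t} hold. As in \cite[Theorem 1]{BIS}, take $\ell_0=0$, $L=\lfloor2\log_2(\epsilon^{-1})/\beta\rfloor$, and
\begin{equation*}
J_\ell\eqsim2^{-(\beta+2\gamma)\ell/3}\begin{cases}2^{\beta L}&\text{if $\beta>\gamma$},\\L^22^{\beta L}&\text{if $\beta=\gamma$},\\2^{(\beta+2\gamma)L/3}&\text{if $\beta<\gamma$}.\end{cases}
\end{equation*}
If $A$ is injective or surjective, then $\hat m_N-\bar m_N\prec\epsilon$. If instead assumption~\ref{ass:n} holds, then $|\hat m_N-\bar m_N|=\epsilon^{1-\nu/2+o(1)}$ in probability. In particular, the error then diverges when $\nu>2$.
\end{corollary}
\begin{proof}
The terms $h_\ell J_\ell^{-1/2}$ are proportional to $2^{(\gamma-\beta)\ell/3}$, up to constants. Summing them gives $\rho\eqsim\epsilon$ in all three cases. Moreover, $h_L\eqsim\epsilon$ and $J_0^{-1/2}\lesssim\epsilon$, and the allocation is admissible. If $A$ is surjective, then so is $A_L$, and $r_L=0$. Now apply theorem~\ref{thm:err}.
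\end{proof}

Thus the $N$-independent bound assumed in \cite[section 7.2]{BIS} does not hold in general, in any $L^p$. Under assumption~\ref{ass:n}, the error is $\epsilon^{1+o(1)}\sqrt N$ for $\tau_n=1$ and $\epsilon^{1+o(1)}2^{N/2}$ for $\tau_n=2^n$.

One may try to compensate with more particles or a finer coarsest level. Our main theorem determines how much this can achieve. We call an allocation \emph{accurate} if $\Prob(|\hat m_N-\bar m_N|\le\epsilon)\ge1/2$ for all small $\epsilon$.

\begin{theorem} \label{thm:cost}
Let assumptions~\ref{ass:h}--\ref{ass:n} hold, and set
\begin{equation} \label{eq:chi}
\chi\coloneqq2\max(1,\gamma/\beta)+\min(\nu,2)\min(1,\gamma/\beta)=\chi_{\ML}+\min(\nu/2,1)(\chi_{\mathrm{SL}}-\chi_{\ML}).
\end{equation}
For the algorithm of section~\ref{sec:alg:se} and every $\delta>0$,
\begin{enumerate}[label=(\roman*)]
\item every admissible and accurate allocation has $\Cost\gtrsim\epsilon^{-\chi+\delta}$;
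\item some admissible and accurate allocation has $\Cost\lesssim\epsilon^{-\chi-\delta}$.
\end{enumerate}
In particular, for $\nu\ge2$, no admissible allocation improves on the single-level exponent.
\end{theorem}
\begin{proof}
See section~\ref{sec:p2}.
\end{proof}

The last theorem shows that the loss comes from sharing the gain.

\begin{theorem} \label{thm:me}
Let assumptions~\ref{ass:h} and~\ref{ass:t} hold. Run the algorithm of section~\ref{sec:alg:me} with an admissible allocation such that $\min_\ell J_\ell\ge\epsilon^{-\alpha}$ for some fixed $\alpha>0$. Then
\begin{equation*}
\hat m_N^{\mathrm{ME}}-\bar m_N\prec h_L+\sigma.
\end{equation*}
Consequently, for all $\nu,\delta>0$, this algorithm can reach error $\epsilon$ with probability tending to one at $\Cost\lesssim\epsilon^{-\chi_{\ML}-\delta}$.
\end{theorem}
\begin{proof}
See section~\ref{sec:p3}.
\end{proof}

\begin{remark}[On admissibility] \label{rem:adm}
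The requirement of polynomial cost is harmless in a polynomial lower bound. Among allocations of polynomial cost, the requirement on $\sigma$ only excludes those that are inaccurate before the first step. Indeed, the multilevel means of $u_0$ and $A_ku_0$ are Gaussian. The first has covariance $I/J_{\ell_0}$, and the covariance of the second dominates $(A_\ell-A_{\ell-1})(A_\ell-A_{\ell-1})^\top/J_\ell$ for each $\ell>\ell_0$. Suppose that both have error at most $\epsilon$ with probability at least $1/2$. Then property~\ref{pr:ball} and assumption~\ref{ass:n} give $J_{\ell_0}^{-1/2}\lesssim\epsilon$ and $h_\ell J_\ell^{-1/2}\lesssim\epsilon$, so that $\sigma\lesssim\epsilon\log(\epsilon^{-1})$.
\end{remark}

\section{Proof of theorem~\ref{thm:err}} \label{sec:p1}
We first rescale the particles by the mean-field covariance, which turns the horizon $T$ into an effective horizon of order $\log T$. We then estimate the gain, paying separate attention to its action on $r_L$. This yields the upper bound and an explicit leading term for the lower bound.

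\subsection{Rescaled dynamics} \label{sec:p1:scale}
Set $s_n=1+t_n$ and $\mu_n=\tau_n/s_n\in(0,1]$, so that $s_{n+1}=(1+\mu_n)s_n$. On $[0,1]$ we have $\mu\le\log_2(1+\mu)$ and $\mu\le3(\sqrt{1+\mu}-1)$. Hence
\begin{equation} \label{eq:sums}
\sum\nolimits_{n<N}\mu_n\le\Lambda\coloneqq1+\log_2s_N\prec1\qquad\text{and}\qquad\sum\nolimits_{n<N}\mu_n\sqrt{s_n}\lesssim\sqrt T.
\end{equation}
The mean-field covariance of the finest model is $\Sigma_n\coloneqq(I+t_nA_L^\top A_L)^{-1}=\diag(V_n,I)$, where
\begin{equation} \label{eq:V}
s_nV_n=\bigl(s_n^{-1}I+(1-s_n^{-1})B_L^\top B_L\bigr)^{-1}.
\end{equation}
For small $h_0$, this matrix is uniformly positive definite. It and its square root are bounded and Lipschitz in $B_L$, uniformly in $n$. For $\ell_0\le k\le L$, define
\begin{equation*}
H_n^k\coloneqq\sqrt{s_n}A_k\Sigma_n^{1/2}=\bigl(B_k(s_nV_n)^{1/2}\;\;0\bigr),\qquad H_n\coloneqq H_n^L,\qquad\Delta_n^k\coloneqq H_n^k-H_n.
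\end{equation*}
Then $|H_n^k|\lesssim1$, $|\Delta_n^k|\lesssim h_k$, $\Delta_n^L=0$, and $H_n^\top r_L=0$. Since the $\Sigma_n$ commute,
\begin{equation*}
R_n\coloneqq\Sigma_{n+1}^{-1/2}\Sigma_n^{1/2}=(I+\mu_nH_n^\top H_n)^{1/2}.
\end{equation*}

The rescaled gain is $\kappa_n\coloneqq\sqrt{s_n}\tau_n^{-1}\Sigma_{n+1}^{-1/2}K_n$. In these variables, \eqref{eq:gain} reads
\begin{equation} \label{eq:kappa}
\kappa_n=R_n\bigl(\sqrt{s_n}\Sigma_n^{-1/2}\tilde\theta_n^{ug}\bigr)\bigl(I+\mu_ns_n\tilde\theta_n^{gg}\bigr)^{-1}.
\end{equation}
Its mean-field value for the model $A_L$ is
\begin{equation*}
\bar\kappa_n=R_nH_n^\top(I+\mu_nH_nH_n^\top)^{-1}=R_n^{-1}H_n^\top,
\end{equation*}
which satisfies $[\bar\kappa_n]_z=0$ and $\bar\kappa_nr_L=0$. We set
\begin{equation*}
e_n\coloneqq\kappa_n-\bar\kappa_n,\qquad F_n^k\coloneqq R_n-\mu_n\kappa_nH_n^k,\qquad\bar F_n^k\coloneqq R_n-\mu_n\bar\kappa_nH_n^k=R_n^{-1}-\mu_n\bar\kappa_n\Delta_n^k.
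\end{equation*}
By \eqref{eq:V}, the $x$-block of $R_n^{-1}$ has norm at most $1-2c\mu_n$, with $c>0$ depending only on $B$. For small $h_0$, it follows that
\begin{equation} \label{eq:contr}
\bar F_n^k=\diag(\bar F_{n,x}^k,I)\qquad\text{with}\qquad|\bar F_{n,x}^k|\le1-c\mu_n.
\end{equation}

Next, we introduce noise-free particles that use the actual, random gain:
\begin{equation*}
M_0^k=m_0,\qquad M_{n+1}^k=M_n^k+K_n(y-A_kM_n^k).
\end{equation*}
For a particle $u_n$ with model $A_k$, the vector $w_n=\Sigma_n^{-1/2}(u_n-M_n^k)$ satisfies
\begin{equation} \label{eq:w}
w_{n+1}=F_n^kw_n+\sqrt{\mu_n}\kappa_n\xi_n,\qquad w_0\sim\mathcal N(0,I).
\end{equation}
All particles of a subensemble have the same coefficients in \eqref{eq:w}. On each level, we may therefore change to an orthonormal basis of $\R^{J_\ell}$ in the particle index, with last vector $J_\ell^{-1/2}(1,\dots,1)$. This gives a matrix $W_n^{\ell,k}$ with $J_\ell-1$ columns and one further column $v_n^{\ell,k}$. These columns follow \eqref{eq:w}, with independent standard normal initial values and noises that are shared by the fine and coarse subensembles. The sample mean and sample covariance of the rescaled particles are
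\begin{equation*}
J_\ell^{-1/2}v_n^{\ell,k}\qquad\text{and}\qquad\hat\Omega_n^{\ell,k}=W_n^{\ell,k}(W_n^{\ell,k})^\top/(J_\ell-1).
\end{equation*}

\subsection{Fluctuations under a random gain}
The next lemma compares a sample covariance with a covariance recursion that uses the same random coefficients. Because that recursion depends only on the model, it will telescope over the levels.

Let $(\mathcal F_n)$ be a filtration. Let $W_0\in\R^{d_u\times d}$ and $\Xi_n\in\R^{d_g\times d}$ have independent standard normal entries, where $W_0$ is $\mathcal F_0$-measurable and $\Xi_n$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. We call adapted coefficients $(F_n,S_n)$ \emph{regular} if, surely,
\begin{equation*}
|F_n-I|\lesssim\mu_n,\qquad|S_n|\lesssim\sqrt{\mu_n},\qquad|F_{n-1}\cdots F_i|\le2\quad(i\le n\le N).
\end{equation*}
With $\Omega_0=I$, they define
\begin{equation*}
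W_{n+1}=F_nW_n+S_n\Xi_n,\qquad\Omega_{n+1}=F_n\Omega_nF_n^\top+S_nS_n^\top,\qquad D_n=W_nW_n^\top/d-\Omega_n.
\end{equation*}

\begin{lemma} \label{lem:fluct}
Let $(F_n,S_n)$ and $(F_n',S_n')$ be regular and driven by the same $W_0$ and $\Xi_n$. Suppose that, surely, $|F_n-F_n'|\lesssim\zeta\mu_n$ and $|S_n-S_n'|\lesssim\zeta\sqrt{\mu_n}$, with a deterministic $\zeta\in(0,1]$. Then, uniformly in $d\ge1$ and $\zeta$,
\begin{equation*}
D_n\prec d^{-1/2}\qquad\text{and}\qquad D_n'-D_n\prec\zeta d^{-1/2}.
\end{equation*}
For $d=1$, we also have $W_n\prec1$ and $W_n'-W_n\prec\zeta$.
\end{lemma}
\begin{proof}
The stacked matrices
\begin{equation*}
\mathsf W_n=\begin{pmatrix}W_n\\(W_n'-W_n)/\zeta\end{pmatrix},\qquad
\mathsf F_n=\begin{pmatrix}F_n&0\\(F_n'-F_n)/\zeta&F_n'\end{pmatrix},\qquad
\mathsf S_n=\begin{pmatrix}S_n\\(S_n'-S_n)/\zeta\end{pmatrix}
\end{equation*}
satisfy $\mathsf W_{n+1}=\mathsf F_n\mathsf W_n+\mathsf S_n\Xi_n$, with $|\mathsf F_n-I|\lesssim\mu_n$ and $|\mathsf S_n|\lesssim\sqrt{\mu_n}$. The triangular form and \eqref{eq:sums} give $|\mathsf F_{n-1}\cdots\mathsf F_i|\lesssim\Lambda$. Fix $p\ge2$ and let constants depend on it. By properties~\ref{pr:burk} and~\ref{pr:parts}, each column $\mathsf w_n^j$ of $\mathsf W_n$ satisfies
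\begin{equation} \label{eq:col}
\bigl\|\max\nolimits_n|\mathsf w_n^j|\bigr\|_p\lesssim\Lambda^3.
\end{equation}

Define $\mathsf D_n$ for the stacked system in the same way as $D_n$, starting from the covariance $\diag(I,0)$. With $\xi_n^j$ the columns of $\Xi_n$, we have $\mathsf D_{n+1}=\mathsf F_n\mathsf D_n\mathsf F_n^\top+d^{-1}\sum_{j=1}^db_{n,j}$, where
\begin{equation*}
b_{n,j}=\mathsf F_n\mathsf w_n^j(\mathsf S_n\xi_n^j)^\top+\mathsf S_n\xi_n^j(\mathsf F_n\mathsf w_n^j)^\top+\mathsf S_n\bigl(\xi_n^j(\xi_n^j)^\top-I\bigr)\mathsf S_n^\top.
\end{equation*}
Ordered lexicographically in $(n,j)$, these are martingale differences with $\|b_{n,j}\|_p\lesssim\Lambda^3\sqrt{\mu_n}$. Property~\ref{pr:burk} also gives $\|\mathsf D_0\|_p\lesssim d^{-1/2}$. We apply property~\ref{pr:parts} to the maps $\mathsf D\mapsto\mathsf F_n\mathsf D\mathsf F_n^\top$, for which $\Lambda_1\lesssim\Lambda$ and $\Lambda_2\lesssim\Lambda^2$, and then property~\ref{pr:burk}. This yields
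\begin{equation} \label{eq:Dstack}
\bigl\|\max\nolimits_n|\mathsf D_n|\bigr\|_p\lesssim\Lambda^7d^{-1/2}.
\end{equation}
Finally, $D_n=(I\;\;0)\mathsf D_n(I\;\;0)^\top$ and $D_n'=(I\;\;\zeta I)\mathsf D_n(I\;\;\zeta I)^\top$. Since $p$ is arbitrary, Markov's inequality turns \eqref{eq:col} and \eqref{eq:Dstack} into the claims.
\end{proof}

\subsection{The multilevel gain}
To obtain regular coefficients, we \emph{truncate} the algorithm: whenever \eqref{eq:gain} would give $|e_n|>\sigma^{2/3}$, we use $\kappa_n=\bar\kappa_n$ instead. All quantities now refer to the truncated algorithm. Lemma~\ref{lem:gain} shows that the truncation is inactive outside a negligible event, so our conclusions also hold for the original algorithm.

By \eqref{eq:contr}, we have $|F_n^k|\le1+C\mu_n\sigma^{2/3}$. Since $\Lambda\sigma^{2/3}\to0$, the coefficients $(F_n^k,\sqrt{\mu_n}\kappa_n)$ are regular for the filtration generated by all initial values and all noises before step $n$. Let $\Omega_n^k$ be their covariance recursion, and set $D_n^{\ell,k}=\hat\Omega_n^{\ell,k}-\Omega_n^k$. Lemma~\ref{lem:fluct} with $\zeta=h_\ell$ and a union bound over the levels give
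\begin{equation} \label{eq:D}
D_n^{\ell,k}\prec J_\ell^{-1/2},\qquad\ML[D_n^{\ell,k}]\prec\sigma,\qquad\ML[J_\ell^{-1/2}v_n^{\ell,k}]\prec\sigma.
\end{equation}
We define
\begin{equation*}
\hat\Omega_n=\ML[\hat\Omega_n^{\ell,k}],\qquad P_n=\ML[\hat\Omega_n^{\ell,k}(\Delta_n^k)^\top],\qquad Q_n=\ML[\Delta_n^k\hat\Omega_n^{\ell,k}(\Delta_n^k)^\top].
\end{equation*}
In the last two sums, the contributions of $\Omega_n^k$ telescope to zero because $\Delta_n^L=0$. Therefore
\begin{equation} \label{eq:PQ}
P_n=\ML[D_n^{\ell,k}(\Delta_n^k)^\top]\prec\rho\qquad\text{and}\qquad Q_n\prec\rho.
\end{equation}

\begin{lemma} \label{lem:gain}
For every $p>0$ and small $\epsilon$, the probability that truncation ever occurs is at most $\epsilon^p$. Moreover,
\begin{equation*}
e_n\prec\sigma,\qquad\kappa_nr_L\prec\rho|r_L|,\qquad[\kappa_nr_L-P_nr_L]_z\prec\rho s_n^{-1/2}+\rho\sigma.
\end{equation*}
\end{lemma}
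\begin{proof}
Insert $F_n^L=R_n^{-1}-\mu_ne_nH_n$ and $\kappa_n=R_n^{-1}H_n^\top+e_n$ into the recursion for $\Omega_n^L$. The terms of $F_n^L(F_n^L)^\top+\mu_n\kappa_n\kappa_n^\top$ that are linear in $e_n$ cancel, which gives the Joseph-form identity
\begin{equation} \label{eq:joseph}
\Omega_{n+1}^L-I=F_n^L(\Omega_n^L-I)(F_n^L)^\top+\mu_ne_n(I+\mu_nH_nH_n^\top)e_n^\top.
\end{equation}
Hence $|\Omega_n^L-I|\lesssim\Lambda\sigma^{4/3}$. Since $\hat\Omega_n=\Omega_n^L+\ML[D_n^{\ell,k}]$, we obtain $\hat\Omega_n-I\prec\sigma$ from \eqref{eq:D}.

Next, we bound the effect of clipping. By definition,
\begin{equation*}
\theta_n=U_n\begin{pmatrix}\hat\Omega_n&P_n\\P_n^\top&Q_n\end{pmatrix}U_n^\top\qquad\text{with}\qquad U_n=\begin{pmatrix}\Sigma_n^{1/2}&0\\s_n^{-1/2}H_n&s_n^{-1/2}I\end{pmatrix}.
\end{equation*}
Suppose that $\hat\Omega_n\succeq I/2$, and set $\omega_n=|Q_n|+2|P_n|^2$. By the Schur complement criterion, adding $\diag(0,\omega_nI)$ makes the middle factor positive semi-definite. Thus $\theta_n+\diag(0,\omega_ns_n^{-1}I)\succeq0$, and \eqref{eq:PQ} gives $\lambda_-(\theta_n)\prec\rho/s_n$.

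We have $|\Sigma_n^{-1/2}|\lesssim\sqrt{s_n}$, and $\Sigma_n^{-1/2}$ leaves $z$-rows unchanged. So \eqref{eq:repair} and \eqref{eq:PQ} imply
\begin{equation*}
\sqrt{s_n}\Sigma_n^{-1/2}\tilde\theta_n^{ug}=\hat\Omega_nH_n^\top+P_n+\mathcal R_n^{(1)},\qquad s_n\tilde\theta_n^{gg}=H_n\hat\Omega_nH_n^\top+\mathcal R_n^{(2)},
\end{equation*}
where $\mathcal R_n^{(1)},\mathcal R_n^{(2)}\prec\rho$ and $[\mathcal R_n^{(1)}]_z\prec\rho s_n^{-1/2}$. Outside an event of probability at most $\epsilon^p$, the inverse in \eqref{eq:kappa} therefore exists and has norm at most $2$ for all $n$. The right-hand side of \eqref{eq:kappa}, which is the gain before truncation, differs from $\bar\kappa_n$ by a quantity $\prec\sigma$. Since $\sigma^{1/3}\le\epsilon^{\alpha/3}$, this proves the claim about truncation and the bound $e_n\prec\sigma$.

When no truncation occurs and the inverse exists,
\begin{equation*}
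\kappa_n\bigl(I+\mu_nH_n\hat\Omega_nH_n^\top+\mu_n\mathcal R_n^{(2)}\bigr)=R_n\bigl(\hat\Omega_nH_n^\top+P_n+\mathcal R_n^{(1)}\bigr).
\end{equation*}
We apply both sides to $r_L$ and use $H_n^\top r_L=0$ to find
\begin{equation*}
\kappa_nr_L=R_n(P_n+\mathcal R_n^{(1)})r_L-\mu_n\kappa_n\mathcal R_n^{(2)}r_L.
\end{equation*}
This gives the second bound. The third follows because $R_n$ leaves $z$-rows unchanged and $[\kappa_n]_z=[e_n]_z\prec\sigma$.
\end{proof}

\subsection{The upper bound}
From \eqref{eq:mf} we obtain
\begin{equation*}
y-A_L\bar m_n^L=r_L+q_n/s_n\qquad\text{with}\qquad q_n\coloneqq s_nA_L\Sigma_n(A_L^+y-m_0).
\end{equation*}
By \eqref{eq:V}, the vector $q_n$ is bounded and Lipschitz in $B_L$, uniformly in $n$. Set $f_n=\Sigma_n^{-1/2}(M_n^L-\bar m_n^L)$. Subtracting the recursions for $M_n^L$ and $\bar m_n^L$, and using $e_nr_L=\kappa_nr_L$, gives
\begin{equation} \label{eq:f}
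f_{n+1}=F_n^Lf_n+\mu_n\sqrt{s_n}\,\kappa_nr_L+\mu_ns_n^{-1/2}e_nq_n,\qquad f_0=0.
\end{equation}
By regularity, lemma~\ref{lem:gain}, and \eqref{eq:sums},
\begin{equation} \label{eq:fbound}
f_n\prec\sigma+|r_L|\rho\sqrt T.
\end{equation}
The $M_N^k$ telescope in the multilevel mean, so
\begin{equation} \label{eq:mean}
\hat m_N-\bar m_N^L=\Sigma_N^{1/2}\bigl(f_N+\ML[J_\ell^{-1/2}v_N^{\ell,k}]\bigr).
\end{equation}
We combine \eqref{eq:D}, \eqref{eq:fbound}, and \eqref{eq:mean} with $|V_N^{1/2}|\lesssim T^{-1/2}$ and $|r_L|\le|y|$ to get
\begin{equation} \label{eq:upper}
[\hat m_N-\bar m_N^L]_x\prec\sigma\qquad\text{and}\qquad[\hat m_N-\bar m_N^L]_z\prec\sigma+|r_L|\rho\sqrt T.
\end{equation}

It remains to bound the bias. We have $[\bar m_N^L]_z=[\bar m_N]_z=[m_0]_z$, while
\begin{equation} \label{eq:phi}
[\bar m_N^L-\bar m_N]_x=\phi(T^{-1},B_L)-\phi(T^{-1},B),
\end{equation}
where $\phi(\lambda,\tilde B)\coloneqq(\lambda I+\tilde B^\top\tilde B)^{-1}(\lambda[m_0]_x+\tilde B^\top y)$. This function is smooth near $(0,B)$, so the bias is $\lesssim h_L$. This proves part (i) of the theorem, and with it the upper bound in part (ii).

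\subsection{The lower bound}
We now let assumption~\ref{ass:n} hold. Consider auxiliary particles that have the same initial values and noises as $W_n^{\ell,k}$, but the deterministic coefficients $(\bar F_n^k,\sqrt{\mu_n}\bar\kappa_n)$. By \eqref{eq:contr} and $[\bar\kappa_n]_z=0$, their $z$-rows stay equal to the standard normal matrix $Z^\ell\coloneqq[W_0^{\ell,k}]_z$. Their $x$-rows $X_n^{\ell,k}$ are centered Gaussian and independent of all the matrices $Z^\ell$. We define
\begin{equation} \label{eq:Z}
b_k\coloneqq B_k^\top r_L,\qquad Y^{\ell,k}\coloneqq\sum_{n<N}\tau_nV_n^{1/2}X_n^{\ell,k},\qquad\mathcal Z\coloneqq\ML\Bigl[\frac{Z^\ell(Y^{\ell,k})^\top b_k}{J_\ell-1}\Bigr].
\end{equation}

\begin{lemma} \label{lem:drift}
We have $[\hat m_N-\bar m_N]_z-\mathcal Z\prec\sigma+\sigma^{2/3}\rho\sqrt T$.
\end{lemma}
\begin{proof}
Since $[F_n^Lf_n]_z=[f_n]_z-\mu_n[e_nH_nf_n]_z$, summing the $z$-rows of \eqref{eq:f} gives
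\begin{equation*}
[f_N]_z=\sum\nolimits_{n<N}\mu_n\bigl[\sqrt{s_n}\,\kappa_nr_L+s_n^{-1/2}e_nq_n-e_nH_nf_n\bigr]_z.
\end{equation*}
By lemma~\ref{lem:gain}, \eqref{eq:sums}, \eqref{eq:D}, \eqref{eq:fbound}, and \eqref{eq:mean}, it follows that
\begin{equation} \label{eq:drift1}
[\hat m_N-\bar m_N]_z-\sum\nolimits_{n<N}\mu_n\sqrt{s_n}\,[P_nr_L]_z\prec\sigma+\sigma\rho\sqrt T.
\end{equation}
Let $\bar D_n^{\ell,k}$ be the analogue of $D_n^{\ell,k}$ for the auxiliary particles. Lemma~\ref{lem:fluct} with $\zeta=\sigma^{2/3}$ gives $D_n^{\ell,k}-\bar D_n^{\ell,k}\prec\sigma^{2/3}J_\ell^{-1/2}$. Replacing $D_n^{\ell,k}$ by $\bar D_n^{\ell,k}$ in \eqref{eq:PQ} thus changes the sum in \eqref{eq:drift1} by a quantity $\prec\sigma^{2/3}\rho\sqrt T$.

The covariance of an auxiliary particle is block diagonal. The vector $(\Delta_n^k)^\top r_L=(H_n^k)^\top r_L$ has $x$-part $(s_nV_n)^{1/2}b_k$ and zero $z$-part. Therefore
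\begin{equation*}
\mu_n\sqrt{s_n}\,[\bar D_n^{\ell,k}(\Delta_n^k)^\top r_L]_z=\tau_nZ^\ell(X_n^{\ell,k})^\top V_n^{1/2}b_k/(J_\ell-1),
\end{equation*}
and the sum after the replacement is exactly $\mathcal Z$.
\end{proof}

\begin{lemma} \label{lem:anti}
For every $\delta>0$, we have $\Prob(|\mathcal Z|\ge\epsilon^\delta\rho\sqrt T)\to1$ as $\epsilon\to0$.
\end{lemma}
\begin{proof}
We may assume that $L>\ell_0$. By \eqref{eq:Z},
\begin{equation*}
\mathcal Z=\sum\nolimits_{\ell=\ell_0}^LZ^\ell\psi^\ell/(J_\ell-1),
\end{equation*}
where the vectors $\psi^\ell\in\R^{J_\ell-1}$ are independent of the matrices $Z^\ell$. The entries of $\psi^\ell$ are independent centered Gaussians with a common standard deviation $\varsigma_\ell$. We first show that
\begin{equation} \label{eq:std}
\varsigma_\ell\gtrsim h_\ell\sqrt T.
\end{equation}

Let $X_n^k$, for $\ell_0\le k\le L$, be the $x$-parts of auxiliary particles that all share one initial value and one noise sequence. Set $Y^k=\sum_{n<N}\tau_nV_n^{1/2}X_n^k$. An entry of $\psi^\ell$ is distributed as $b_\ell^\top Y^\ell-b_{\ell'}^\top Y^{\ell'}$. Here $\ell'=\ell-1$ if $\ell>\ell_0$. If $\ell=\ell_0$, we take $\ell'=L$, which is allowed because $b_L=0$.

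By \eqref{eq:joseph} with $e_n=0$, we have $\Cov(X_n^L)=I$. Since $\bar F_{n,x}^L=V_{n+1}^{1/2}V_n^{-1/2}$, it follows that $\Cov(V_n^{1/2}X_n^L,V_i^{1/2}X_i^L)=V_{\max(n,i)}$. Hence
\begin{equation} \label{eq:covY}
\Cov(Y^L)=\sum\nolimits_{n,i<N}\tau_n\tau_iV_{\max(n,i)}\succeq T^2V_N\succeq c_1^2\,T\,I
\end{equation}
with $c_1>0$. For the other models, \eqref{eq:contr} and $|\bar F_n^k-\bar F_n^L|\lesssim\mu_nh_k$ give
\begin{equation*}
\|X_{n+1}^k-X_{n+1}^L\|_2\le(1-c\mu_n)\|X_n^k-X_n^L\|_2+C\mu_nh_k.
\end{equation*}
By induction, $\|X_n^k-X_n^L\|_2\le Ch_k/c$, so \eqref{eq:sums} yields $\|Y^k-Y^L\|_2\lesssim h_k\sqrt T$. Also, $|b_k|=|(B_k-B_L)^\top r_L|\lesssim h_k$. Together with \eqref{eq:covY} and $h_{\ell'}\lesssim h_\ell$, this shows that
\begin{equation} \label{eq:std2}
\varsigma_\ell\ge\sqrt T\bigl(c_1|b_\ell-b_{\ell'}|-C_1h_\ell^2\bigr),
\end{equation}
with constants that do not change when more coarse levels are discarded.

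Now $|b_\ell-b_{\ell'}|=|(A_\ell-A_{\ell'})^\top r_L|$. By assumption~\ref{ass:n} and $|r_L-r|\lesssim h_L$, the quantity
\begin{equation*}
h_\ell^{-1}\bigl|(A_\ell-A_{\ell'})^\top r_L-(h_\ell-h_{\ell'})E^\top r\bigr|
\end{equation*}
is as small as we wish, uniformly in the allocation, once enough coarse levels are discarded. Since $|h_\ell-h_{\ell'}|\ge(1-2^{-\beta/2})h_\ell$ and $E^\top r\ne0$, the bound \eqref{eq:std} follows from \eqref{eq:std2}.

Choose $\ell$ with $h_\ell J_\ell^{-1/2}\ge\rho/(L+1)$. Conditionally on all the vectors $\psi$, the first coordinate of $\mathcal Z$ is Gaussian with standard deviation at least $|\psi^\ell|/(J_\ell-1)$. By both parts of property~\ref{pr:ball}, with probability at least $1-3\lambda$,
\begin{equation*}
|\mathcal Z|\ge\lambda^2\varsigma_\ell(J_\ell-1)^{-1/2}\gtrsim\lambda^2\rho\sqrt T/(L+1).
\end{equation*}
Taking $\lambda=\epsilon^{\delta/4}$ and using $L\lesssim\log(\epsilon^{-1})$ finishes the proof.
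\end{proof}

We now bound each term of $\mathcal E$ by $\mathrm{err}\coloneqq|\hat m_N-\bar m_N|$. Fix $0<\delta<\min(\nu/4,\alpha/3)$. Each of the next three displays holds with probability tending to one.

First, consider the original, untruncated algorithm. Shifting the initial $z$-components of all particles on level $\ell_0$ by a common vector changes no covariance and no model output. It therefore shifts $[\hat m_N]_z$ by that same vector. The sample mean of these components is Gaussian with covariance $I/J_{\ell_0}$. It is independent of their deviations from it and of all other initial values and noises. Property~\ref{pr:ball} thus gives
\begin{equation} \label{eq:l1}
\mathrm{err}\ge\epsilon^\delta J_{\ell_0}^{-1/2}.
\end{equation}

Second, lemmas~\ref{lem:drift} and~\ref{lem:anti} and the choice of $\delta$ give
\begin{equation} \label{eq:l2}
\mathrm{err}\ge\epsilon^\delta\rho\sqrt T-\epsilon^{-\delta}\bigl(J_{\ell_0}^{-1/2}+\rho+\sigma^{2/3}\rho\sqrt T\bigr)\ge\tfrac12\epsilon^\delta\rho\sqrt T-\epsilon^{-\delta}J_{\ell_0}^{-1/2}.
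\end{equation}

Third, $E$ vanishes on $\ker A$, so $E=(E_x\;\;0)$. The derivative of $\phi(0,\cdot)$ at $B$ in the direction $E_x$ is $(B^\top B)^{-1}[E^\top r-A^\top EA^+y]_x$, which is nonzero by assumption~\ref{ass:n}. By continuity of the derivative and our convention on the coarsest level, \eqref{eq:phi} has norm at least $c_2h_L$ for large $T$, with $c_2>0$. Hence \eqref{eq:upper} gives
\begin{equation} \label{eq:l3}
\mathrm{err}\ge c_2h_L-\epsilon^{-\delta}\bigl(J_{\ell_0}^{-1/2}+\rho\bigr).
\end{equation}

Used in this order, \eqref{eq:l1}--\eqref{eq:l3} yield $J_{\ell_0}^{-1/2}\le\epsilon^{-\delta}\mathrm{err}$, then $\rho\sqrt T\lesssim\epsilon^{-3\delta}\mathrm{err}$, and finally $h_L\lesssim\epsilon^{-4\delta}\mathrm{err}$. Since $\delta$ can be arbitrarily small, part (ii) follows.\qed

\section{Proof of theorem~\ref{thm:cost}} \label{sec:p2}
Set $g=\gamma/\beta$, so that $2^{\gamma\ell}\eqsim h_\ell^{-2g}$. As $\delta$ is arbitrary, it suffices to prove both parts with $O(\delta)$ in the exponent.

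\paragraph{Lower bound.} Let $\tilde\epsilon=\epsilon^{1-\delta}$. By theorem~\ref{thm:err}(ii), an admissible and accurate allocation has $\mathcal E\le\tilde\epsilon$. Thus $h_L\le\tilde\epsilon$ and $J_{\ell_0}\ge\tilde\epsilon^{-2}$. If $L=\ell_0$, this already gives $\Cost\gtrsim\tilde\epsilon^{-2-2g}$.

If $L>\ell_0$, we also have $J_\ell\ge Th_\ell^2\tilde\epsilon^{-2}$ on every level. For $g\le1$, the coarsest level gives
\begin{equation*}
\Cost\gtrsim\tilde\epsilon^{-2}\max(1,Th_{\ell_0}^2)\,h_{\ell_0}^{-2g}\ge\tilde\epsilon^{-2}(Th_{\ell_0}^2)^gh_{\ell_0}^{-2g}=\tilde\epsilon^{-2}T^g.
\end{equation*}
For $g>1$, the finest level gives
\begin{equation*}
\Cost\gtrsim T\tilde\epsilon^{-2}h_L^{2-2g}\ge T\tilde\epsilon^{-2g}.
\end{equation*}
By \eqref{eq:chi}, each of these three bounds is $\gtrsim\epsilon^{-\chi+O(\delta)}$.

\paragraph{Upper bound.} Now let $\tilde\epsilon=\epsilon^{1+\delta}$, and let $L$ be the first level with $h_L\le\tilde\epsilon$. If $\nu\ge2$, take $\ell_0=L$ and $J_L=\lceil\tilde\epsilon^{-2}\rceil$, which gives $\Cost\eqsim\tilde\epsilon^{-2-2g}$.

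If $\nu<2$, let $\ell_0$ be the first level with $h_{\ell_0}\le T^{-1/2}$, and take $J_\ell=\lceil Th_\ell^2\tilde\epsilon^{-2}\rceil$. Then $J_{\ell_0}\eqsim\tilde\epsilon^{-2}$ and $J_\ell\gtrsim T$ on every level, and
\begin{equation*}
\Cost\lesssim(L+1)\,T\tilde\epsilon^{-2}\max\bigl(h_{\ell_0}^{2-2g},h_L^{2-2g}\bigr)\lesssim\epsilon^{-\chi-O(\delta)}.
\end{equation*}
Both allocations are admissible and have $\mathcal E\lesssim(L+1)\tilde\epsilon$. They are accurate by theorem~\ref{thm:err}.\qed

\section{Proof of theorem~\ref{thm:me}} \label{sec:p3}
Each subensemble is now a single-level run. Let $\mathfrak e^{\ell,k}$ be its sample mean at step $N$ minus $\bar m_N^k$. By telescoping,
\begin{equation*}
\hat m_N^{\mathrm{ME}}-\bar m_N=\ML[\mathfrak e^{\ell,k}]+\bar m_N^L-\bar m_N.
\end{equation*}
The bias is $\lesssim h_L$ by \eqref{eq:phi}, and \eqref{eq:upper} with $\rho=0$ gives $\mathfrak e^{\ell_0,\ell_0}\prec J_{\ell_0}^{-1/2}$. It remains to prove that
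\begin{equation} \label{eq:me}
\mathfrak e^{\ell,\ell}-\mathfrak e^{\ell,\ell-1}\prec h_\ell J_\ell^{-1/2}\qquad\text{for $\ell>\ell_0$}.
\end{equation}

Fix $\ell$ and write $h=h_\ell$ and $J=J_\ell$. We rescale each of the two runs as in section~\ref{sec:p1:scale}, with its own model in the role of $A_L$. We drop level superscripts and mark the coarse run with primes. By \eqref{eq:V},
\begin{equation} \label{eq:lip}
|H_n-H_n'|+|\bar\kappa_n-\bar\kappa_n'|+|q_n-q_n'|+|\Sigma_n^{1/2}-(\Sigma_n')^{1/2}|\lesssim h,\qquad|R_n-R_n'|\lesssim\mu_nh.
\end{equation}
The gain of a single-level run is $\kappa_n=\mathcal K(\mu_n,H_n,\hat\Omega_n)$, where
\begin{equation*}
\mathcal K(\mu,H,\Omega)=(I+\mu H^\top H)^{1/2}\Omega H^\top(I+\mu H\Omega H^\top)^{-1},
\end{equation*}
and $\bar\kappa_n=\mathcal K(\mu_n,H_n,I)$. The function $\mathcal K$ has bounded first and second derivatives for $\mu\in[0,1]$, bounded $H$, and symmetric $\Omega$ with $|\Omega-I|\le1/2$. When $\hat\Omega_n$ and $\hat\Omega_n'$ lie in this set, we therefore have
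\begin{equation} \label{eq:ee}
|e_n|\lesssim|\hat\Omega_n-I|,\qquad|e_n'|\lesssim|\hat\Omega_n'-I|,\qquad|e_n-e_n'|\lesssim|\hat\Omega_n-\hat\Omega_n'|+h|\hat\Omega_n-I|.
\end{equation}

We truncate the two runs jointly, by setting $e_n=e_n'=0$ unless
\begin{equation*}
|e_n|\le J^{-1/3},\qquad|e_n'|\le J^{-1/3},\qquad|e_n-e_n'|\le hJ^{-1/3}.
\end{equation*}
Since $J\ge\epsilon^{-\alpha}$, both coefficient sequences are then regular. By \eqref{eq:lip}, lemma~\ref{lem:fluct} applies with $\zeta=h$ and gives
\begin{equation*}
D_n,D_n'\prec J^{-1/2},\qquad D_n-D_n'\prec hJ^{-1/2},\qquad v_n,v_n'\prec1,\qquad v_n-v_n'\prec h.
\end{equation*}
Identity \eqref{eq:joseph} holds for both runs, so $|\Omega_n-I|+|\Omega_n'-I|\lesssim\Lambda J^{-2/3}$. Subtracting its two instances gives
\begin{equation*}
\bigl|\Omega_{n+1}-\Omega_{n+1}'-F_n(\Omega_n-\Omega_n')F_n^\top\bigr|\lesssim\mu_nh\Lambda J^{-2/3},
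\end{equation*}
and hence $|\Omega_n-\Omega_n'|\lesssim h\Lambda^2J^{-2/3}$. By \eqref{eq:ee}, the values before truncation satisfy $e_n,e_n'\prec J^{-1/2}$ and $e_n-e_n'\prec hJ^{-1/2}$. The truncation is therefore inactive, on all levels, outside an event of probability at most $\epsilon^p$ for every $p$.

Each run's gain annihilates its own residual exactly, because $H^\top\tilde r=0$ implies $\mathcal K(\mu,H,\Omega)\tilde r=0$. So \eqref{eq:f} reduces to
\begin{equation*}
f_{n+1}=F_nf_n+\mu_ns_n^{-1/2}e_nq_n,
\end{equation*}
and likewise for $f_n'$. This gives $f_n,f_n'\prec J^{-1/2}$. Subtracting the two recursions and using $|F_n-F_n'|\lesssim\mu_nh$ then gives $f_n-f_n'\prec hJ^{-1/2}$. By \eqref{eq:mean}, we have $\mathfrak e^{\ell,\ell}=\Sigma_N^{1/2}(f_N+J^{-1/2}v_N)$, and the same formula with primes holds for $\mathfrak e^{\ell,\ell-1}$. With \eqref{eq:lip}, this proves \eqref{eq:me} and thus the error bound.

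For the cost, take $\ell_0=0$, let $L$ be the first level with $h_L\le\epsilon^{1+\delta}$, and set $J_\ell=\lceil\epsilon^{-2-3\delta}2^{-\beta\ell}\rceil$. Then $J_\ell\gtrsim\epsilon^{-\delta}$ and $h_L+\sigma\lesssim\epsilon^{1+\delta}$, while
\begin{equation*}
\Cost\lesssim(L+1)\,\epsilon^{-2-3\delta}\max\bigl(1,2^{(\gamma-\beta)L}\bigr)\lesssim\epsilon^{-\chi_{\ML}-O(\delta)}.
\end{equation*}
Since $\delta$ is arbitrary, the theorem follows.\qed

\section{Conclusions} \label{sec:concl}
For linear problems that satisfy assumptions~\ref{ass:h}--\ref{ass:n}, with a sufficiently accurate coarsest model, we have determined how far the fixed-horizon result of \cite{BIS} extends. The shared gain lets the residual move the unobserved parameters, which multiplies the multilevel sampling error by $\sqrt T$. This happens with probability tending to one, and eigenvalue clipping does not prevent it. The best admissible allocation has the cost exponent \eqref{eq:chi}, which equals the single-level exponent once $T\gtrsim\epsilon^{-2}$.

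There are also two positive conclusions under assumptions~\ref{ass:h} and~\ref{ass:t}. For injective or surjective models, the allocation of \cite{BIS} keeps the error at most $\epsilon^{1-o(1)}$ over every polynomial horizon. For models of any rank, separate gains retain the multilevel cost exponent.

Our bounds are sharp only up to factors $\epsilon^{o(1)}$, and the upper bounds hold with high probability; we do not prove them in $L^p$. The lower bound concerns the algorithm of section~\ref{sec:alg:se}. It does not cover adaptive time steps, allocations that change during the run, or the one-directional coupling of \cite{BS}. We have also not treated nonlinear models, hierarchies whose kernel varies with the level, or ensemble Kalman sampling, where the prior supplies a restoring force in the unobserved directions.

\end{document}
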